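# A short proof of the variance bound for the demixing estimate of a geometry based Independent Component Analysis algorithm - Technical Report

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pitschel [2] bounded the variance of the demixing matrix estimate of a geometric Independent Component Analysis (ICA) algorithm, in steady state and for $N$ unmixed samples, by $\mathcal O(N^{-2+2\beta})$ for every $\beta\in(0,1)$. We give a short elementary proof of this theorem. It rests on one observation: a bounding hyperplane cannot tilt much if each corner of the corresponding cube face has a sample point just below it. The proof treats all dimensions alike and yields the stronger bound $\mathcal O(N^{-2})$, which is the exact order.**

***Index Terms*—independent component analysis, bounding hyperplane, union bound**

## I. Introduction

In linear independent component analysis one observes $N$ samples of $x=As$, where $s\in\mathbb R^d$ has independent components and the matrix $A$ is unknown. The task is to estimate a demixing matrix $W$ that recovers the components up to order and scale. The algorithm of [1] builds its estimate from hyperplanes that bound the data. The main theorem of [2], Theorem III.4 there, says that for unmixed input the off-diagonal entries of $W$ have mean zero, while the bias of the diagonal entries and the variance of $W$ are $\mathcal O(N^{-2+2\beta})$.

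The argument in [2] rotates a cylindrical hoof into a region free of sample points, computes its volume, conditions on the rotation, and finally estimates the diagonal and off-diagonal entries separately. We replace this by a union bound over $2^{d-1}$ fixed boxes and an identity for unit vectors.

We know of no other proof of this theorem, but the bounding hyperplane is a linear programming estimator of a kind well studied in regression with one-sided errors [3] [4] [5]. An error of order $1/N$ is familiar there, and our ingredients have precedents. Controlling such an estimator by the extreme observations in finitely many fixed cells is the idea of [6, Theorem 3.1], extended to several variables in [7]. Splitting into orthants is a standard device for random convex hulls, see e.g. [8]. Closest to our lemma is the work of Yi and Neykov [9], who bound the error of every feasible slope in regression with uniform noise. Like them, we use only feasibility and observations near the boundary. For continuous designs their route (Theorems 2.2 and 2.6 there) needs a concentration bound for order statistics, a net on the sphere and a small-ball estimate. The corner boxes make all three unnecessary. No result of these papers is used in our proofs.

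Section II fixes the setting, section III contains the complete proof, and section IV concludes. The appendix holds side remarks on ties and sharpness.

## II. Algorithm and relation to the earlier statements

An iteration of the algorithm removes the margin distributions of the current data, which places them in the cube $C^d=[-1,1]^d$, and then fits one bounding hyperplane per coordinate direction. The theorem of [2] concerns this fit in the *standard setting*: convergence is taken for granted, the mixing matrix is the identity, and the margins are already uniform. Thus $X_1,\dots,X_N$ are independent and uniformly distributed in $C^d$. (In [2], uniformity enters through the identification of probability with normalized volume.) We take $d\ge2$, since $W=1$ for $d=1$.

A hyperplane $(p,c)$ is *admissible* in direction $j$ if
$$p_j=1,\qquad c\ge0,\qquad p^TX_i\le c\quad\text{for all } i,$$
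and *optimal* if moreover $c$ is minimal. The pair $(e_j,1)$ is always admissible. Hence this linear program is feasible and bounded, its minimum is attained, and every optimal hyperplane has $c\le1$.

Two points in [2] need attention. First, the optimal normal $p$ is regarded there as almost surely unique, but ties occur with exponentially small positive probability. Our upper bounds hold for every measurable choice among the optimal normals. The exact vanishing of the off-diagonal means requires a convention (appendix A), and for that statement we take the *shortest* optimal normal. It is unique, because the optimal normals form a nonempty closed convex set, and it is the normal of [2] whenever the latter is well defined.

Second, our tail bound has a prefactor $2^{d-1}$ that is absent from Lemma III.1 of [2]. The proof of that lemma treats a rotation depending on the sample as if it were independent of the sample, and the lemma is false as stated (appendix B). The corollary and the two theorems that [2] derives from it are all recovered below, under the same numbers and with $\beta=0$.

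## III. Main results

We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, so that $\|W\|^2=\operatorname{tr}(W^TW)$, and $\|\cdot\|_1$ for the sum of the absolute values of the entries. Given a direction $j$, the vector $\tilde v$ is $v$ with its $j$-th entry deleted.

**Lemma III.1.** Let $(p,c)$ be an optimal hyperplane in direction $j$. Then for $0<t\le4$,
$$P(\|\tilde p\|>t)\le 2^{d-1}\exp(-Nt/4^d).$$

**Proof** For each of the $2^{d-1}$ sign vectors $\sigma=(\sigma_k)_{k\ne j}$, consider the corner box
$$B_\sigma=\{x\in C^d \mid x_j\ge1-t/2,\ \ \sigma_kx_k\ge1/2\ \text{ for all }k\ne j\}.$$
A sample point falls into $B_\sigma$ with probability $(t/4)(1/4)^{d-1}=t/4^d$. The probability that some box is empty is therefore at most
$$2^{d-1}(1-t/4^d)^N\le2^{d-1}\exp(-Nt/4^d).$$

Suppose no box is empty. Choose $\sigma$ with $p_k=\sigma_k|p_k|$ for all $k\ne j$, and a sample point $X_i\in B_\sigma$. Then
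$$1\ \ge\ c\ \ge\ p^TX_i\ \ge\ 1-\tfrac t2+\tfrac12\|\tilde p\|_1,\tag{$*$}$$
so $\|\tilde p\|\le\|\tilde p\|_1\le t$. □

The rate in probability can be read off at once.

**Corollary III.2.** For every $\epsilon>0$ there are $M$ and $N_0$ such that $P(N\|\tilde p\|>M)<\epsilon$ for all $N\ge N_0$. In the notation of [2], $\|\tilde p\|=\tilde{\mathcal O}_P(N^{-1})$.

**Proof** For $N\ge M/4$, the lemma with $t=M/N$ gives the bound $2^{d-1}\exp(-M/4^d)$. This is less than $\epsilon$ for large $M$. □

Integrating the tail gives the moments of the normalized normal vector.

**Theorem III.3.** Let $(p,c)$ be as in Lemma III.1 and let $w=p/\|p\|$. Then for all integers $a,N\ge1$,
$$\mathrm E(\|\tilde w\|^a)\le2^{d-1}\,a!\,\left(4^d/N\right)^a.$$

**Proof** We have $\|\tilde w\|\le1$, and $\|\tilde w\|\le\|\tilde p\|$ because $\|p\|\ge1$. By the lemma,
$$\mathrm E(\|\tilde w\|^a)=\int_0^1at^{a-1}P(\|\tilde w\|>t)\,\mathrm dt\le2^{d-1}\int_0^\infty at^{a-1}e^{-Nt/4^d}\,\mathrm dt.$$
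The last integral equals $a!\,(4^d/N)^a$. □

The main theorem follows from the case $a=2$.

**Theorem III.4.** For $j=1,\dots,d$, let $p^{[j]}$ be an optimal normal in direction $j$, let $w^{[j]}=p^{[j]}/\|p^{[j]}\|$, and let $W$ be the matrix with rows $(w^{[j]})^T$. Then for all $N\ge1$,
$$0\le1-\mathrm E(w_j^{[j]})\le 32^d\,N^{-2}\qquad\forall j,\tag{1}$$
$$\mathrm E(\|W-\mathrm E(W)\|^2)\le\mathrm E(\|W-I\|^2)\le 2d\cdot32^d\,N^{-2}.\tag{2}$$
In particular, these quantities are $\mathcal O(N^{-2+2\beta})$ for every $\beta\in(0,1)$. With ties resolved by the shortest normal, also
$$\mathrm E(w_k^{[j]})=0\qquad\forall k\ne j.\tag{3}$$

**Proof** The vector $w=w^{[j]}$ has unit length and $0<w_j\le1$. Hence
$$\tfrac12\|w-e_j\|^2=1-w_j\le1-w_j^2=\|\tilde w\|^2.$$
By Theorem III.3, the right side has expectation at most $32^dN^{-2}$. This gives (1) and, after summing over the rows, the second inequality of (2). The first inequality of (2) holds because the mean minimizes the expected squared distance.

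For (3), change the sign of coordinate $k$ in every sample point. The admissible hyperplanes for the new sample arise from the old ones by changing the sign of $p_k$, which affects neither $c$ nor $\|p\|$. Thus $w_k^{[j]}$ changes sign. The distribution of the sample is unchanged, so the bounded variable $w_k^{[j]}$ has mean zero. □

## IV. Conclusion

The steady state bounds of [2] follow from the single inequality $(*)$ and a union bound. Because the boxes are fixed in advance, no rotation, curved volume or conditioning is needed. Integrating the tail removes the loss $N^{2\beta}$, and comparing $W$ with $I$ removes the separate variance estimate for the diagonal.

The order $N^{-2}$ cannot be improved (appendix B). We have not tried to optimize the dependence on $d$. As in [2], the global convergence of the algorithm is outside the scope of the theorem.

## Appendix

Neither proposition below is used in section III. We fix $j$ and write $X_{ij}$ for the $j$-th entry of $X_i$.

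### A. Ties between optimal hyperplanes

The shortest optimal normal is a measurable function of the sample. Indeed, for $\lambda>0$ the unique minimizer of $\max(0,\max_ip^TX_i)+\lambda\|p\|^2$ subject to $p_j=1$ is continuous in the sample, and it tends to the shortest optimal normal as $\lambda\to0$.

Some convention is necessary for (3). With probability $2^{-N}$, all $X_{ij}$ are negative. Then $c=0$ and the shortest optimal normal is $e_j$, but $e_j+(\min_i|X_{ij}|)\,e_k$ is optimal too, for any $k\ne j$. Choosing it on this event, and the shortest normal elsewhere, makes $\mathrm E(w_k^{[j]})$ positive. The convention rarely matters, however.

**Proposition A.1.** Almost surely on the event $c>0$, the optimal hyperplane is unique and contains at least $d$ sample points. Moreover, $P(c=0)\le2^{d-1}\exp(-N/4^d)$.

**Proof** Almost surely, any $d-1$ or fewer of the $\tilde X_i$ are linearly independent. Let $c>0$, and suppose an optimal hyperplane contains at most $d-1$ sample points. There is a vector $v$ with $v_j=0$ and $v^TX_i=-1$ at each of these points. Replacing $p$ by $p+\delta v$ with small $\delta>0$ allows a smaller offset, a contradiction.

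If $p$ and $p'$ are optimal normals, so is their midpoint. Its hyperplane contains $d$ sample points, and these must satisfy $p^TX_i=p'^TX_i=c$. So $\tilde p-\tilde p'$ is orthogonal to a basis of $\mathbb R^{d-1}$, and $p=p'$.

Finally, if no corner box for $t=1$ is empty, then $(*)$ gives $c\ge1/2$. □

It follows from this and (3) that every measurable tie rule satisfies $|\mathrm E(w_k^{[j]})|\le2^d\exp(-N/4^d)$ for $k\ne j$.

### B. Bounding $\|\tilde p\|$ from below

**Proposition B.1.** For every $u>0$,
$$\limsup_{N\to\infty}P(\|\tilde p\|\le u/N)\le(\sqrt d\,u)^{d-1}.$$

**Proof** Put $t=\sqrt d\,u/N$, with $N\ge d$ so large that $t<1$. If $\|\tilde p\|\le u/N$, then $|p^TX_i-X_{ij}|\le t$, and hence $X_{ij}\le c+t$, for all $i$.

If $c=0$, all $X_{ij}$ are at most $t$. This has probability $((1+t)/2)^N$, which tends to zero.

If $c>0$, Proposition A.1 shows that at least $d$ of the $X_{ij}$ are at least $c-t$. The largest and the $d$-th largest of the $X_{ij}$ then differ by at most $2t$. Uniform spacings are exchangeable, so this difference is distributed like the distance from $1$ to the $(d-1)$-th largest value. That distance is at most $2t$ only if $d-1$ of the values lie in $[1-2t,1]$, which has probability at most $\binom N{d-1}t^{d-1}\le(\sqrt d\,u)^{d-1}$. □

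*The order $N^{-2}$ is exact.* Take $u=1/(2\sqrt d)$. For large $N$, the event $\|\tilde p\|>u/N$ has probability at least $1/3$, and on it
$$\|\tilde w\|^2=\frac{\|\tilde p\|^2}{1+\|\tilde p\|^2}\ge\frac1{8dN^2}.$$
For the shortest normals, (3) therefore gives
$$\mathrm E(\|W-\mathrm E(W)\|^2)\ge\sum_j\mathrm E(\|\tilde w^{[j]}\|^2)\ge\frac1{24N^2}.$$

*Lemma III.1 of [2] cannot be kept as stated.* It asserts that $P(\|\tilde p\|\ge C_1\epsilon)\le(1-\epsilon)^N$ for $0<\epsilon\le2/C_1$. With $\epsilon=r/N$, Proposition B.1 would imply $1-e^{-r}\le(\sqrt d\,C_1r)^{d-1}$ for all $r>0$. For $d\ge3$ this fails for small $r$, whatever the constant $C_1$.

For $d=2$ the stated constant is $C_1=4/\pi$, and $\epsilon=1$ would give $\|\tilde p\|<4/\pi$ almost surely. Take $j=2$. With positive probability, all sample points lie in $[-\frac14,-\frac18]\times[\frac12,1]$. The normal $(8,1)^T$ then attains $c=0$, and so every optimal normal has $p_1\ge2>4/\pi$.
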